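\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Meshes that trap random subspaces trap each other}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Say that a subset of the unit sphere of $\R^n$ \emph{traps dimension $k$} if, with probability tending to one, a random $k$-dimensional subspace passes within distance $o(1)$ of it. We prove that if a fixed number of closed sets trap dimensions whose sum is at most $n$, then independent random rotations of these sets all pass within $o(1)$ of a common point. They have an exact common point if all but one of them trap with a fixed margin. No convexity, duality or regularity is assumed. In this asymptotic sense, the intersection half of the approximate kinematic formula for convex cones holds for arbitrary sets. The result follows from a comparison principle: for maximizing a Lipschitz function of two unit vectors, and for its free energy, the graph of a random rotation is asymptotically at least as good as a product of two random subspaces of complementary dimensions. We give applications to $\ell_1$-optimization, to sections of convex bodies, and to rotation-invariant Hamiltonians. We also show that every self-map of a high-dimensional sphere, continuous or not, has an approximate fixed point after a typical rotation.

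\vspace*{0.2in}\noindent{\bf Index Terms: Random subspaces; random rotations; kinematic formula; non-convex sets; $\ell_1$-optimization.}

\section{Introduction}\label{sec:intro}

Consider an under-determined linear system $Ax=y$ with a sparse solution, and the program
\begin{equation}\label{eq:l1}
\min\|x\|_1\quad\mbox{subject to}\quad Ax=y.
\end{equation}
The program fails exactly when the null space of $A$ meets a certain subset of the unit sphere, called a mesh. For Gaussian $A$ the null space is a uniformly random subspace. Gordon \cite{Gordon} showed that a random subspace of codimension $m$ escapes a mesh $S$ once $m$ is somewhat larger than $w(S)^2$, where $w(S)=\E\sup_{x\in S}\langle g,x\rangle$ and $g$ is a standard Gaussian vector. Stojnic \cite{Stojnic} proved the converse for meshes $S=\{f\le0\}$ that satisfy a strong duality assumption and a concentration assumption. He asked which meshes behave in this way. The combination of Gordon's inequality with duality later became the convex Gaussian min-max theorem \cite{TOH}.

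At about the same time, Amelunxen, Lotz, McCoy and Tropp found that for convex cones the subspace threshold governs much more than subspaces. Let $\delta(C)$ be the statistical dimension of a closed convex cone $C$, that is, the mean squared length of the projection of $g$ onto $C$.

\begin{theorem}[Approximate kinematic formula, \cite{ALMT}]\label{thm:almt}
Let $C,K\subset\R^n$ be closed convex cones, let $U$ be a random orthogonal matrix, let $0<\eta<1$, and put $a=\sqrt{8\log(4/\eta)}$. The probability that $C\cap UK\neq\{0\}$ is at most $\eta$ if $\delta(C)+\delta(K)\le n-a\sqrt n$, and at least $1-\eta$ if $\delta(C)+\delta(K)\ge n+a\sqrt n$.
\end{theorem}

Thus $C$ begins to trap random subspaces at dimension about $n-\delta(C)$, and two cones meet when these two dimensions add up to less than $n$. McCoy and Tropp \cite{MT} extended this to several cones, and Han and Ren \cite{HR} proved versions for Gaussian projections. All of these results use convexity.

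Many meshes of interest are not convex. Examples are the mesh that decides whether (\ref{eq:l1}) recovers \emph{all} sparse vectors, the set of directions in which a convex body is long, and the solution set of a random constraint problem. For such sets the width need not give the subspace threshold. Classical intersection theory does not apply either. Kinematic formulas for non-convex sets compute a mean Euler characteristic (see, e.g., \cite{Dutertre}), and the theorems on Hausdorff dimension in \cite[Chapter 13]{Mattila} give intersections with positive probability, with no useful bound as $n$ grows.

We show that the subspace thresholds of arbitrary meshes, whatever their values, can still be added. Let $E_k$ be a uniformly random $k$-dimensional subspace of $\R^n$, and let $\Sp_{E_k}$ be its unit sphere. A nonempty closed subset $S$ of the unit sphere, depending on $n$, \emph{traps dimension} $k=k(n)\ge1$ if
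\[
\dist(S,\Sp_{E_k})\to0\quad\mbox{in probability as }n\to\infty.
\]
This holds in particular if $E_k$ meets $S$ with probability tending to one. Our main result, Theorem \ref{thm:main}, says the following for each fixed $N$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{If $S_1,\dots,S_N$ trap dimensions $k_1,\dots,k_N$ and $k_1+\dots+k_N\le n$, then, with probability tending to one, independent random rotations of $S_1,\dots,S_N$ all pass within $o(1)$ of one point.}}
\end{center}

The intersection is exact if all but one of the meshes trap with a fixed margin. For convex cones the dimension count is that of Theorem \ref{thm:almt}, and great subspheres show that it cannot be improved at linear order. The underlying statement, Theorem \ref{thm:comp}, is that for every $1$-Lipschitz function $F$ of two unit vectors,
\[
\E\max_{|x|=1}F(x,Ux)\ \ge\ \E\max_{x\in\Sp_{E_k},\ y\in\Sp_{E'_{n-k}}}F(x,y)-o(1),
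\]
where the two subspaces are independent. The same inequality holds for free energies. The proof gives no rate for the $o(1)$ terms.

In place of duality we use ideas from spin glass theory. The principle that merging two systems increases the free energy is due to Guerra and Toninelli \cite{GT}; Subag \cite{Subag} adapted it to Gaussian spherical models. Interpolation by one constraint at a time is familiar from diluted models \cite{BGT}. We also use the Ghirlanda--Guerra identities \cite{GG} and Panchenko's ultrametricity and synchronization arguments \cite{PanUltra,PanMulti}. The closest recent works in method are those of Bates and Sohn \cite{BS}, who bound balanced non-convex Gaussian models from below by single-species models, and Bosch \cite{Bosch}, who uses synchronization to prove a matrix version of Gordon's inequality. The step specific to the present problem is the assembly of a rotation from merged Gaussian constraints, which works because the two subspaces have complementary dimensions.

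Section \ref{sec:key} recalls the tools. Section \ref{sec:main} contains the proofs, Section \ref{sec:disc} the applications, and Section \ref{sec:conc} concluding remarks.

\section{Key theorems}\label{sec:key}

We write $|\cdot|$ for the Euclidean norm, $\Sp$ for the unit sphere of $\R^n$, and $\sigma$, $\sigma_E$ for the uniform probability measures on $\Sp$ and $\Sp_E=\Sp\cap E$. Distances on $\Sp$ and $\Sp\times\Sp$ are Euclidean. A \emph{random rotation} is Haar distributed on $SO(n)$. Random objects introduced separately are independent. ``With high probability'' means with probability tending to one. Asymptotic statements hold along any sequence of dimensions tending to infinity.

We first recall two concentration results; see \cite[Theorem 5.17]{Meckes} and \cite[Theorem II.13]{DS}.

\begin{theorem}\label{thm:conc}
(i) There is an absolute $c>0$ such that, for $n\ge3$, every function $h$ on $SO(n)^N$ that is $1$-Lipschitz for the Hilbert--Schmidt metric satisfies $\PP(|h-\E h|\ge t)\le2e^{-cnt^2}$.

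(ii) If $m\le d$, all singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$.
\end{theorem}

Part (i) applies to the maximum of a Lipschitz function over a random subspace, since such a subspace is a random rotation of a fixed one.

An \emph{overlap array} is a symmetric random array $(Q_{ij})_{i\ne j\ge1}$ with entries in $[-1,1]$, whose law is invariant under finite permutations of the indices, and which is positive semidefinite when ones are put on the diagonal. We write $Q^{[l]}$ for the resulting $l\times l$ corner. We also consider pairs $Q=(Q',Q'')$ of overlap arrays whose joint law is permutation invariant. An array or a pair satisfies the \emph{Ghirlanda--Guerra identities} if, for every $l\ge2$, the conditional law of $Q_{1,l+1}$ given $(Q_{ij})_{i\ne j\le l}$ is
\begin{equation}\label{eq:GG}
\frac1l\,\mathrm{Law}(Q_{12})+\frac1l\sum_{j=2}^l\delta_{Q_{1j}}.
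\end{equation}

The basic examples come from Ruelle cascades \cite[Section 2.3]{PanBook}. A cascade with parameters $0<\zeta_1<\dots<\zeta_\ell<1$ is a family of random probability weights $(v_\alpha)$ on the leaves $\alpha\in\mathbb N^\ell$ of a rooted tree. Let $\alpha|i$ be the ancestor of $\alpha$ at depth $i$, and let $\alpha\wedge\alpha'$ be the depth of the last common ancestor. Given $0\le q_0\le\dots\le q_\ell\le1$ and leaves $\alpha^1,\alpha^2,\dots$ sampled independently from the weights, we call $(q_{\alpha^i\wedge\alpha^j})_{i\ne j}$ a \emph{cascade array}.

\begin{theorem}[{\cite{PanUltra}; \cite[Theorems 1.7, 2.9 and 2.13--2.17]{PanBook}}]\label{thm:pan}
(i) An overlap array that satisfies (\ref{eq:GG}) has $Q_{12}\ge0$ and $Q_{23}\ge\min(Q_{12},Q_{13})$ almost surely, and is a limit in law of cascade arrays.

(ii) Attach independent standard normal variables $z_\gamma$ to the vertices of the tree, and let $z$ be standard normal. For a concave quadratic function $X_\ell$ and real numbers $c_1,\dots,c_\ell$, define $X_{i-1}(u)=\zeta_i^{-1}\log\E\exp(\zeta_iX_i(u+c_iz))$. Then
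\[
\E\log\sum_\alpha v_\alpha\exp X_\ell\Big(u+\sum_{i=1}^\ell c_iz_{\alpha|i}\Big)=X_0(u).
\]
\end{theorem}

\section{Revisiting the kinematic formula}\label{sec:main}

Requiring $x\in E_k$ and $y\in E'_{n-k}$ imposes $n$ linear equations on the pair $(x,y)$. So does requiring $y=Ux$. We will turn the first system into the second, one block of equations at a time, without losing approximate solutions.

\subsection{Deterministic view}

Fix $\beta>0$ and $0<\zeta_1<\dots<\zeta_\ell<\zeta_{\ell+1}=1$. For $0\le q_0\le\dots\le q_\ell\le q_{\ell+1}=1$ define
\begin{equation}\label{eq:C}
d_i=\frac1\beta+\sum_{j=i+1}^{\ell+1}\zeta_j(q_j-q_{j-1}),\qquad
\mathcal C(q)=\frac{q_0}{d_0}+\sum_{i=1}^{\ell+1}\frac1{\zeta_i}\log\frac{d_{i-1}}{d_i}.
\end{equation}
This is a form of the Crisanti--Sommers entropy \cite{CS}. It will measure the cost of one random equation. Related convexity properties appear in recent work of Chen and Mourrat on spherical models; see the account in \cite[Section 2]{Bosch}.

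\begin{lemma}\label{lem:convex}
The function $\mathcal C$ is convex in $(q_0,\dots,q_\ell)$.
\end{lemma}

\begin{proof}
Put $a_i=1/\zeta_i-1/\zeta_{i+1}>0$ for $1\le i\le\ell$, $a_{\ell+1}=1$, and $\rho_i=d_i/d_0\in(0,1]$. Sums below run over $1\le i\le\ell+1$. For any numbers $f_i$ we have $\sum(f_{i-1}-f_i)/\zeta_i=\sum a_i(f_0-f_i)$. Taking $f_i=d_i$ and then $f_i=\log d_i$ gives
\[
\sum a_i(1-\rho_i)=\frac{1-q_0}{d_0},\qquad
\mathcal C=\frac1{d_0}+\sum a_i(\rho_i-1-\log\rho_i).
\]
Along a line segment in $q$ each $d_i$ is affine. With $b_i=\dot d_i/d_i$, the second derivatives of $1/d_0$, $\rho_i$ and $-\log\rho_i$ are $2b_0^2/d_0$, $2\rho_i(b_0^2-b_0b_i)$ and $b_i^2-b_0^2$. Therefore
\[
\ddot{\mathcal C}=\frac{2b_0^2}{d_0}+\sum a_i\big[(b_i-\rho_ib_0)^2-(1-\rho_i)^2b_0^2\big]
\ge b_0^2\Big(\frac2{d_0}-\sum a_i(1-\rho_i)\Big)\ge0.\qedhere
\]
\end{proof}

The next inequality will keep the errors from different blocks from accumulating.

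\begin{lemma}\label{lem:ab}
Let $|a|,|b|\le1$, $0<\theta\le1/3$ and $0\le\delta\le1$. If $|a-b|\le\theta(|a|+|b|)+\delta$, then
\[
1-\sqrt{(1-|a|^2)(1-|b|^2)}-\langle a,b\rangle\le5\theta|a||b|+3\delta.
\]
\end{lemma}

\begin{proof}
Let $u=|a|+|b|\le2$. The left side equals
\[
\tfrac12|a-b|^2+\tfrac12\big(\sqrt{1-|a|^2}-\sqrt{1-|b|^2}\big)^2
\le\tfrac12|a-b|^2+\tfrac12\big||a|^2-|b|^2\big|\le|a-b|u\le\theta u^2+2\delta.
\]
Also $u^2-4|a||b|\le|a-b|^2\le u^2/9+7\delta/3$, so $u^2\le\frac92|a||b|+3\delta$.
\end{proof}

\subsection{Probabilistic view}

\paragraph{One equation.}
Let $G$ be a random probability measure on a finite set, and write $\langle\cdot\rangle$ for averages over independent samples $\omega^1,\omega^2,\dots$ from $G$. Let $Z$ be an independent centered Gaussian field on this set with unit variances, and let $Q_{ij}$ be its covariance at $(\omega^i,\omega^j)$. The variable $\mathcal Y=\langle e^{-\beta Z^2/2}\rangle\in(0,1]$ satisfies
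\begin{equation}\label{eq:mom}
\E\mathcal Y^l=\E\det(I_l+\beta Q^{[l]})^{-1/2},\qquad \E(\log\mathcal Y)^2\le\beta^2.
\end{equation}
The first formula is a Gaussian integral. The second follows from Jensen's bound $0\le-\log\mathcal Y\le\frac\beta2\langle Z^2\rangle$.

For a cascade array, (\ref{eq:mom}) holds in the same way with
\[
\mathcal Y=\sum_\alpha v_\alpha\,\E_z\exp\Big[-\frac\beta2\Big(\sqrt{q_0}\,z_{\emptyset}+\sum_{i=1}^\ell\sqrt{q_i-q_{i-1}}\,z_{\alpha|i}+\sqrt{1-q_\ell}\,z\Big)^2\Big].
\]
Here $\E\log\mathcal Y$ can be computed. Starting from $d_{\ell+1}=1/\beta$, apply Theorem \ref{thm:pan}(ii) and the identity
\[
\frac1\zeta\log\E\exp\Big(-\frac{\zeta(u+cz)^2}{2d}\Big)=-\frac{u^2}{2(d+\zeta c^2)}-\frac1{2\zeta}\log\frac{d+\zeta c^2}{d}.
\]
The result is
\begin{equation}\label{eq:cascade}
\E\log\mathcal Y=-\tfrac12\,\mathcal C(q).
\end{equation}

Suppose that arrays of either kind converge in law to an array $Q$. By (\ref{eq:mom}), the variables $\mathcal Y$ converge in law and their logarithms are uniformly integrable. Hence $\E\log\mathcal Y$ converges to a number $\Psi(Q)$ that depends only on the law of $Q$.

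\begin{lemma}\label{lem:onerow}
If a pair $(Q',Q'')$ satisfies (\ref{eq:GG}), then $t\mapsto\Psi(tQ'+(1-t)Q'')$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
We first repeat the synchronization argument of \cite{PanMulti}. The arrays $Q'$, $Q''$ and $\bar Q=(Q'+Q'')/2$ all satisfy (\ref{eq:GG}), so Theorem \ref{thm:pan}(i) applies to each. Suppose that $Q'_{12}>Q'_{13}$ and $Q''_{12}<Q''_{13}$. Then $Q'_{23}=Q'_{13}$ and $Q''_{23}=Q''_{12}$, so $\bar Q_{23}<\min(\bar Q_{12},\bar Q_{13})$. This event therefore has probability zero.

Let $\mu$ be the law of $Q_{12}=(Q'_{12},Q''_{12})$. By (\ref{eq:GG}) with $l=2$, the law of $(Q_{12},Q_{13})$ dominates $\frac12\mu\otimes\mu$. It follows that the support of $\mu$ is totally ordered coordinatewise. On this support each coordinate is a nondecreasing $2$-Lipschitz function of the mean of the two coordinates. Hence $Q'_{ij}=L'(\bar Q_{ij})$ and $Q''_{ij}=L''(\bar Q_{ij})$ for some continuous nondecreasing $L',L'':[0,1]\to[0,1]$.

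Take cascade arrays, with levels $(q_i)$, that converge in law to $\bar Q$. For each $t$, the same cascades with levels $tL'(q_i)+(1-t)L''(q_i)$ converge in law to $tQ'+(1-t)Q''$. For these cascades $\E\log\mathcal Y$ is concave in $t$, by (\ref{eq:cascade}) and Lemma \ref{lem:convex}. Concavity passes to the limit.
\end{proof}

\paragraph{A block of equations.}
Let $A$ and $B$ be standard Gaussian matrices of sizes $m\times n_1$ and $m\times n_2$. Let $\lambda\in[0,1]$ with $\lambda m$ an integer. Let $A'$ consist of the first $\lambda m$ rows of $A$, and $B''$ of the last $(1-\lambda)m$ rows of $B$. For a pair $\omega=(\xi,\eta)$ of unit vectors put
\[
H_{\rm sep}(\omega)=|A'\xi|^2+|B''\eta|^2,\qquad
H_{\rm mix}(\omega)=\big|\sqrt\lambda\,A\xi-\sqrt{1-\lambda}\,B\eta\big|^2.
\]

\begin{lemma}\label{lem:mix}
Fix $C_0$ and assume $n_1,n_2\le C_0m$. Uniformly over $\lambda$ and over nonempty compact sets $\Sigma$ of pairs of unit vectors,
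\[
\E\min_\Sigma H_{\rm mix}\le\E\min_\Sigma H_{\rm sep}+o(m).
\]
\end{lemma}

\begin{proof}
We will show that for each fixed $\beta>0$, uniformly over $\lambda$ and finite $\Sigma$,
\begin{equation}\label{eq:pos}
\E\log\sum_\Sigma e^{-\beta H_{\rm mix}/2}\ge\E\log\sum_\Sigma e^{-\beta H_{\rm sep}/2}-o(m).
\end{equation}
This suffices. Replace a compact $\Sigma$ by a $\delta$-net of it with at most $(4/\delta)^{2C_0m}$ points, where $\delta<1$. By Theorem \ref{thm:conc}(ii), the two expected minima change by $O(\delta m)$. On the net, $-\frac2\beta\log\sum e^{-\beta H/2}$ differs from $\min H$ by at most $4C_0m\beta^{-1}\log(4/\delta)$. Now let $m\to\infty$, then $\beta\to\infty$, and then $\delta\to0$.

\emph{Step 1: interpolation.} For $\omega=(\xi,\eta)$ and $\tilde\omega=(\tilde\xi,\tilde\eta)$ let $R'=\xi^T\tilde\xi$ and $R''=\eta^T\tilde\eta$. A \emph{row of type $t$} is a centered Gaussian field on $\Sigma$ with covariance $tR'+(1-t)R''$. Thus $H_{\rm mix}$ is the sum of the squares of $m$ independent rows of type $\lambda$, while $H_{\rm sep}$ uses $\lambda m$ rows of type $1$ and $(1-\lambda)m$ rows of type $0$.

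Enumerate the nonconstant monomials in $(R',R'')$ as $K_1,K_2,\dots$. Each is a covariance with unit diagonal. Let $h_p$ be independent centered Gaussian fields with covariances $K_p$, and put
\[
h^u=\sum_{p\ge1}u_p\gamma_ph_p,\qquad \gamma_p=2^{-p}m^{1/3}.
\]
The parameters $u_p$ are independent and uniform on $[1,2]$. We write $\E_u$ for the average over them and $\E$ for the average over everything else. Define
\[
\Phi_j=\E_u\E\log\sum_\Sigma\exp\Big(h^u-\frac\beta2\sum_{i=1}^mZ_i^2\Big),\qquad0\le j\le m,
\]
where the rows $Z_i$ are independent, those with $i\le j$ have type $\lambda$, and each of the others has type $1$ with probability $\lambda$ and type $0$ otherwise.

By Jensen's inequality, $h^u$ changes the expected logarithm by $O(m^{2/3})$, and changing the type of one row changes it by at most $\beta/2$. A binomial variable with $m$ trials has standard deviation at most $\sqrt m$. Hence $\Phi_m$ and $\Phi_0$ are within $O(m^{2/3})$ of the left and right expectations in (\ref{eq:pos}).

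Let $\langle\cdot\rangle$ refer to the Gibbs measure of the $j$th system with row $j$ deleted, and let $\psi(t)=\E\log\langle e^{-\beta Z^2/2}\rangle\in[-\beta/2,0]$ for a fresh row $Z$ of type $t$. Then
\begin{equation}\label{eq:incr}
\Phi_j-\Phi_{j-1}=\E_u\big[\psi(\lambda)-\lambda\psi(1)-(1-\lambda)\psi(0)\big].
\end{equation}
It remains to show that (\ref{eq:incr}) is at least $-o(1)$, uniformly in $j$, $\lambda$ and $\Sigma$.

\emph{Step 2: the identities.} This step is the standard perturbation argument \cite[Section 3.2]{PanBook}. Constants $C$ depend only on $\beta$. Let $\varphi$ be the logarithm of the partition function with row $j$ deleted. By (\ref{eq:mom}), deleting any further row changes $\varphi$ by a variable with second moment at most $\beta^2$. The Efron--Stein inequality for the rows (with their types) and the Gaussian Poincar\'e inequality for $h^u$ give $\operatorname{Var}\varphi\le Cm$ whenever all $u_p\in[0,3]$.

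Regard $\varphi$ and $\bar\varphi=\E\varphi$ as convex functions of one parameter $u_p$. We have
\[
\varphi'=\gamma_p\langle h_p\rangle,\qquad
\varphi''=\gamma_p^2\big\langle(h_p-\langle h_p\rangle)^2\big\rangle,\qquad
\bar\varphi'=u_p\gamma_p^2\big(1-\E\langle K_p^{12}\rangle\big)\in[0,6\gamma_p^2],
\]
where $K_p^{ii'}=K_p(\omega^i,\omega^{i'})$ and the last formula is Gaussian integration by parts. In particular, $\int_1^2\E\langle(h_p-\langle h_p\rangle)^2\rangle\,du_p\le6$. For $0<\delta\le1$, convexity gives
\[
|\varphi'(v)-\bar\varphi'(v)|\le\bar\varphi'(v+\delta)-\bar\varphi'(v-\delta)+\frac1\delta\sum_{v'\in\{v-\delta,v,v+\delta\}}|\varphi(v')-\bar\varphi(v')|.
\]
With $\delta=m^{-1/12}$ this yields $\int_1^2\E|\varphi'-\bar\varphi'|\,du_p\le C(\delta m^{2/3}+\sqrt m/\delta)\le Cm^{7/12}$. Together the two estimates show that
\[
\Delta_p:=\gamma_p^{-1}\,\E\big\langle|h_p-\E\langle h_p\rangle|\big\rangle
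\quad\mbox{satisfies}\quad \E_u\Delta_p\le C4^pm^{-1/12}.
\]
Let $\phi$ be a function of $\omega^1,\dots,\omega^l$ with $|\phi|\le1$. Integrating $\E\langle\phi\,h_p(\omega^1)\rangle-\E\langle\phi\rangle\E\langle h_p\rangle$ by parts, and using $u_p\ge1$, we get
\begin{equation}\label{eq:approxGG}
\Big|\,l\,\E\langle\phi K_p^{1,l+1}\rangle-\E\langle\phi\rangle\E\langle K_p^{12}\rangle-\sum_{i=2}^l\E\langle\phi K_p^{1i}\rangle\Big|\le\Delta_p.
\end{equation}

\emph{Step 3: the sign.} Suppose that (\ref{eq:incr}) is at most $-c<0$ along a sequence with $m\to\infty$. The bracket in (\ref{eq:incr}) is bounded, so it is at most $-c/2$ on a set of $u$ whose measure stays bounded away from zero. Since $\E_u\sum_p8^{-p}\Delta_p\to0$, we can choose $u$ in this set so that $\Delta_p\to0$ for every $p$.

Pass to a subsequence along which $\lambda\to\lambda_*$ and the sampled arrays of $(R',R'')$ converge in law to a pair $(Q',Q'')$. By (\ref{eq:approxGG}) and the density of polynomials, this pair satisfies (\ref{eq:GG}). The bracket converges to
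\[
\Psi(\lambda_*Q'+(1-\lambda_*)Q'')-\lambda_*\Psi(Q')-(1-\lambda_*)\Psi(Q''),
\]
which is nonnegative by Lemma \ref{lem:onerow}. This is a contradiction.
\end{proof}

\paragraph{A rotation.}
We can now put the blocks together.

\begin{theorem}[Trapping a rotation]\label{thm:rot}
Let $(n-k)/n\to\lambda\in(0,1)$, and let $E,E'$ be independent random subspaces of dimensions $k$ and $n-k$. If a nonempty compact set $X\subset\Sp\times\Sp$ meets $E\times E'$ with high probability, then for a random rotation $U$
\[
\E\min_{(x,y)\in X}|Ux-y|\to0.
\]
\end{theorem}

\begin{proof}
Fix integers $L>K$, with $K$ so large that $\theta:=3/\sqrt{\lambda(1-\lambda)K}\le1/3$. Partition $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_L$, and split each as $I_j=I_j'\sqcup I_j''$, so that
\[
|I_j'|=\frac{n-k}L+O(1),\qquad |I_j''|=\frac kL+O(1),\qquad\sum_j|I_j'|=n-k.
\]
Let $V,W$ be random rotations, and write $V_I$ for the rows of $V$ with indices in $I$. For $(x,y)\in X$ put $x_j=V_{I_j}x$, $y_j=W_{I_j}y$, and
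\[
r_j=\Big(1-\sum_{i<j}|x_i|^2\Big)^{1/2},\quad s_j=\Big(1-\sum_{i<j}|y_i|^2\Big)^{1/2},\quad
D_j=r_js_j-r_{j+1}s_{j+1}-\langle x_j,y_j\rangle.
\]
Note that $D_j$ depends only on the rows in $I_1,\dots,I_j$.

We claim that for each $0\le j\le L-K$ there is a sequence $\delta_n\to0$ such that, with high probability, some $(x,y)\in X$ satisfies
\begin{equation}\label{eq:claim}
D_i\le5\theta|x_i||y_i|+\delta_n\quad(i\le j),\qquad\qquad V_{I_i'}x=0,\quad W_{I_i''}y=0\quad(i>j).
\end{equation}
For $j=0$ this is the hypothesis.

Assume the claim for $j-1$. Condition on the rows of $V$ in $\bigcup_{i<j}I_i\cup\bigcup_{i>j}I_i'$ and on the rows of $W$ in $\bigcup_{i<j}I_i\cup\bigcup_{i>j}I_i''$. These rows determine the compact set $Y$ of pairs in $X$ that satisfy all the conditions with $i\ne j$. Let $\pi$ be the conditional probability that no pair in $Y$ has $V_{I_j'}x=0$ and $W_{I_j''}y=0$. By assumption $\E\pi\to0$; in particular, $Y$ is nonempty with high probability. If some pair in $Y$ has $r_js_j=0$, then it has $D_j=0$ and satisfies (\ref{eq:claim}). So consider the remaining case, in which $Y$ is nonempty and $r_js_j>0$ on $Y$.

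Let $P_1$ and $P_2$ be the orthogonal complements of the conditioned rows of $V$ and of $W$, with dimensions $n_1$ and $n_2$. With $m=|I_j|$ and $\lambda_n=|I_j'|/m\to\lambda$, we have
\begin{equation}\label{eq:dims}
n_1/m\to1+(1-\lambda)(L-j),\qquad n_2/m\to1+\lambda(L-j).
\end{equation}
For $(x,y)\in Y$, the projections of $x$ onto $P_1$ and of $y$ onto $P_2$ have lengths $r_j$ and $s_j$. Let $\xi,\eta$ be these projections normalized to unit length, and let $\Sigma$ be the compact set of all resulting pairs $(\xi,\eta)$.

Let $A:P_1\to\R^m$ and $B:P_2\to\R^m$ be standard Gaussian matrices, and use the notation of Lemma \ref{lem:mix} with $\lambda_n$ in place of $\lambda$. The kernels of $V_{I_j'}$ in $P_1$ and of $W_{I_j''}$ in $P_2$ have the same conditional joint law as those of $A'$ and $B''$. Thus $\min_\Sigma H_{\rm sep}=0$ with conditional probability $1-\pi$. At any fixed point of $\Sigma$ the variable $H_{\rm sep}/m$ has second moment at most $3$. By Cauchy--Schwarz and Lemma \ref{lem:mix}, the conditional mean of $\min_\Sigma H_{\rm mix}/m$ is at most $\sqrt{3\pi}+o(1)$. Hence $\min_\Sigma H_{\rm mix}=o(m)$ outside an event of probability $o(1)$.

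The rows in $I_j$ are conditionally uniform orthonormal frames in $P_1$ and $P_2$. We may therefore realize them as
\[
V_{I_j}=(AA^T)^{-1/2}A,\qquad W_{I_j}=(BB^T)^{-1/2}B.
\]
Take a pair in $Y$ that minimizes $H_{\rm mix}$, and put $a=V_{I_j}\xi=x_j/r_j$ and $b=W_{I_j}\eta=y_j/s_j$. Then
\[
|M_1a-M_2b|=o(1),\qquad M_1=\Big(\frac{\lambda_n}mAA^T\Big)^{1/2},\quad M_2=\Big(\frac{1-\lambda_n}mBB^T\Big)^{1/2}.
\]
Let $\kappa^2=\lambda(1-\lambda)(L-j)$. By (\ref{eq:dims}), $\lambda_nn_1/m\to\kappa^2+\lambda$ and $(1-\lambda_n)n_2/m\to\kappa^2+1-\lambda$. The leading terms agree; this is where complementarity of the dimensions is used. By Theorem \ref{thm:conc}(ii), with high probability both $M_1$ and $M_2$ are within $3$ of $\kappa I$ in operator norm. Since $L-j\ge K$, we obtain
\[
|a-b|\le\theta(|a|+|b|)+o(1).
\]
Now $r_{j+1}=r_j\sqrt{1-|a|^2}$ and $s_{j+1}=s_j\sqrt{1-|b|^2}$. Multiplying the conclusion of Lemma \ref{lem:ab} by $r_js_j$ gives $D_j\le5\theta|x_j||y_j|+o(1)$. This proves the claim.

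Take $J=L-K$ and a pair that satisfies (\ref{eq:claim}) for $j=J$. Let $\tilde x,\tilde y\in\R^d$ be the coordinates of $Vx$ and $Wy$ in the last $K$ blocks, so that $d/n\to K/L$. The sum of the $D_i$ telescopes, and $\sum|x_i||y_i|\le1$. Hence
\[
1-|\tilde x||\tilde y|-\sum_{i\le J}\langle x_i,y_i\rangle\le5\theta+o(1).
\]
Let $O$ be a random rotation of $\R^d$. Then $U=W^T(I\oplus O)V$ is a random rotation of $\R^n$, and
\[
|Ux-y|^2\le10\theta+o(1)+2\big(|\tilde x||\tilde y|-\langle O\tilde x,\tilde y\rangle\big).
\]
A ball of radius $\theta$ in the unit sphere of $\R^d$ has measure at least $(\theta/3)^d$. So, given $V$ and $W$, the last term is at most $\theta^2$ with at least this probability. The $1$-Lipschitz function $h(U)=\min_X|Ux-y|$ therefore satisfies $\PP(h\le4\sqrt\theta)\ge\frac12(\theta/3)^d$ for large $n$. Theorem \ref{thm:conc}(i) gives, with an absolute constant $C$,
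\[
\limsup_{n\to\infty}\E h\le4\sqrt\theta+C\sqrt{(K/L)\log(3/\theta)}.
\]
Let $L\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{An alternative formulation}

Theorem \ref{thm:rot} can be restated for functions, with no restriction on $k$. It also implies a version that measures how many solutions there are.

\begin{theorem}[Comparison principle]\label{thm:comp}
Fix $\Lambda$. Let $1\le k\le n-1$, let $E,E'$ be independent random subspaces of dimensions $k$ and $n-k$, and let $U$ be a random rotation. Uniformly over $k$ and over $\Lambda$-Lipschitz functions $F$ on $\Sp\times\Sp$,
\begin{align}
\E\max_{x\in\Sp}F(x,Ux)&\ge\E\max_{\Sp_E\times\Sp_{E'}}F-o(1),\label{eq:max}\\
\frac1n\E\log\int e^{nF(x,Ux)}\,d\sigma(x)&\ge\frac1n\E\log\iint e^{nF}\,d\sigma_E\,d\sigma_{E'}-o(1).\label{eq:free}
\end{align}
\end{theorem}

\begin{proof}
If $x$ is a fixed unit vector in $\R^d$ and $E_0$ is a random $d'$-dimensional subspace, then $\dist(x,\Sp_{E_0})^2=2-2|P_{E_0}x|\le2-2|P_{E_0}x|^2$. Hence
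\begin{equation}\label{eq:shrink}
\E\dist(x,\Sp_{E_0})\le\sqrt{2(1-d'/d)}.
\end{equation}

Suppose that (\ref{eq:max}) fails by at least $3c>0$ along a sequence. For small $\delta>0$, replace $k$ by the nearest integer in $[\delta n,(1-\delta)n]$. This enlarges one subspace and shrinks the other. By (\ref{eq:shrink}), applied to a maximizer, the right side decreases by at most $2\Lambda\sqrt\delta$ for large $n$. Choose $\delta$ to make this less than $c$, and pass to a subsequence on which $k/n$ converges. Let $M$ be the new expected maximum, so that the left side is at most $M-2c$. By concentration, $X=\{F\ge M-c\}$ meets $E\times E'$ with high probability. By Theorem \ref{thm:rot}, the left side is at least $M-c-o(1)$. This contradiction proves (\ref{eq:max}).

To prove (\ref{eq:free}) we apply (\ref{eq:max}) to a random mesh. Take any sequence of $F$ and $k$. Let $\mathcal Z_1$ and $\mathcal Z_0$ be the integrals on the left and right, and let $p_i=\frac1n\E\log\mathcal Z_i$. By Theorem \ref{thm:conc}(i), $\frac1n\log\mathcal Z_i-p_i\to0$ in probability. Put $\lambda=(n-k)/n$, fix $0<\epsilon<1/2$, and write $\angle$ for geodesic distance. Consider the tubes
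\begin{align*}
T_0&=\{(x,y):\ \angle(x,\Sp_E)\le\lambda\epsilon,\ \ \angle(y,\Sp_{E'})\le(1-\lambda)\epsilon\},\\
T_1&=\{(x,y):\ \angle(Ux,y)\le\epsilon+\epsilon^2\}.
\end{align*}
Under $\sigma$, the variable $\sin^2\angle(x,\Sp_E)$ has the beta law with parameters $\lambda n/2$ and $(1-\lambda)n/2$. Stirling's formula gives, with an absolute $c>0$,
\[
\sigma\{\angle(x,\Sp_E)\le t\}\ge\frac cn\Big(\frac{\sin^2t}{\lambda}\Big)^{\lambda n/2}\Big(\frac{\cos^2t}{1-\lambda}\Big)^{(1-\lambda)n/2}.
\]
The same bound holds for $E'$ with $\lambda$ and $1-\lambda$ exchanged. For the radii in $T_0$, all powers of $\lambda$ and $1-\lambda$ cancel in the product. Also, a cap of angular radius $t\le\pi/2$ has measure at most $\sin^{n-1}t$. Thus, for large $n$,
\[
(\sigma\otimes\sigma)(T_0)\ge\epsilon^ne^{-C\epsilon n},\qquad(\sigma\otimes\sigma)(T_1)\le\epsilon^ne^{C\epsilon n}.
\]
Nearest-point projection carries the uniform probability on $T_0$ to $\sigma_E\otimes\sigma_{E'}$. The map $(x,y)\mapsto(x,Ux)$ carries the uniform probability on $T_1$ to that on the graph of $U$. Both maps move points by at most $2\epsilon$. With $C'=C+2\Lambda$, the deterministic measure
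\[
d\nu=\epsilon^{-n}e^{n(F-p_0+2C'\epsilon)}\,d\sigma\,d\sigma
\]
therefore satisfies $\nu(T_0)\ge\mathcal Z_0e^{-np_0+C'\epsilon n}$ and $\nu(T_1)\le\mathcal Z_1e^{-np_0+3C'\epsilon n}$.

Let $\Pi$ be an independent Poisson process with intensity $\nu$. Since $\nu(T_0)\to\infty$ in probability, $\Pi$ meets $T_0$ with high probability. Let $X$ be the union, over $(x,y)\in\Pi$, of the products of the closed caps of angular radii $\lambda\epsilon$ about $x$ and $(1-\lambda)\epsilon$ about $y$. Then $X$ meets $E\times E'$ with high probability. Apply (\ref{eq:max}), conditionally on $\Pi$, to the function $-\min(1,\dist(\cdot,X))$. It shows that with high probability $X$ is within $o(1)$ of the graph of $U$, and then $\Pi$ meets $T_1$.

Consequently $\nu(T_1)$ cannot tend to zero in probability along any subsequence. This forces $\liminf(p_1-p_0)\ge-3C'\epsilon$. Let $\epsilon\to0$.
\end{proof}

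\subsection{Several meshes}

For a continuous function $f$ on $\Sp$ let $M_k(f)=\E\max_{\Sp_{E_k}}f$, where the average is over $E_k$ only.

\begin{lemma}\label{lem:many}
Fix $N$ and $\Lambda$. Let $f_1,\dots,f_N$ be $\Lambda$-Lipschitz on $\Sp$, let $k_i\ge1$ with $k=\sum k_i\le n$, and let $U_1,\dots,U_N$ be random rotations. Then, uniformly in these data,
\[
\E M_k\Big(\min_if_i\circ U_i\Big)\ge\min_iM_{k_i}(f_i)-o(1),\qquad
\E M_k\Big(\sum_if_i\circ U_i\Big)\ge\sum_iM_{k_i}(f_i)-o(1).
\]
\end{lemma}

\begin{proof}
Let $\odot$ denote either minimum or sum, and first take $N=2$. The left side equals
\[
\E\max_{x\in S^{k-1}}f_1(U_1x)\odot f_2(U_2x),
\]
where $S^{k-1}$ is the unit sphere of the first $k$ coordinates. By passing to subsequences we may assume that $k$ is bounded or tends to infinity. If $k$ is bounded, concentration on finite nets shows that $f_i\circ U_i-\int f_i\,d\sigma$ tends to zero uniformly on $S^{k-1}$, in mean. The two sides then agree up to $o(1)$.

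If $k\to\infty$, replace $U_2$ by $U_2(O\oplus I)$, where $O$ is a random rotation of $\R^k$. Condition on $U_1,U_2$ and apply (\ref{eq:max}) in $\R^k$, with subspaces $E,E'$ of dimensions $k_1,k_2$. Up to $o(1)$ we get the lower bound
\[
\E\Big[\max_{\Sp_{U_1E}}f_1\ \odot\ \max_{\Sp_{U_2E'}}f_2\Big].
\]
The two maxima concentrate at $M_{k_1}(f_1)$ and $M_{k_2}(f_2)$, which proves the case $N=2$.

For larger $N$, condition on $U_1,\dots,U_{N-1}$ and apply this case to $f_N$ and to $g=(f_1\circ U_1)\odot\dots\odot(f_{N-1}\circ U_{N-1})$. No further rotation of $g$ is needed, since $M_k$ is rotation invariant. The variable $M_{k-k_N}(g)$ concentrates by Theorem \ref{thm:conc}(i), and its mean is bounded below by induction.
\end{proof}

We have arrived at the main result.

\begin{theorem}[Meshes trap each other]\label{thm:main}
Fix $N$. Let $S_1,\dots,S_N\subset\Sp$ be nonempty closed sets that trap dimensions $k_1,\dots,k_N$, where $k=k_1+\dots+k_N\le n$. Let $U_1,\dots,U_N$ be independent random rotations.

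1) For every $\epsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$ the random subspace $E_k$ contains a unit vector within distance $\epsilon$ of each of $U_1S_1,\dots,U_NS_N$.

2) Suppose in addition that for each $i\ge2$ we have $S_i=\{x\in\Sp:f_i(x)\le0\}$, where $f_i$ is $1$-Lipschitz and $\E\min_{\Sp_{E_{k_i}}}f_i\le-\tau$ for a fixed margin $\tau>0$. Then, for some $c>0$ and all large $n$,
\[
\PP(U_1S_1\cap\dots\cap U_NS_N\ne\emptyset)\ge1-e^{-cn}.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:many} to the functions $-\dist(\cdot,S_i)$ and the rotations $U_i^{-1}$. It gives
\[
\E\min_{x\in\Sp_{E_k}}\max_i\dist(x,U_iS_i)\to0,
\]
and Theorem \ref{thm:conc}(i) yields part 1.

For part 2, concentration shows that $S_i'=\{f_i\le-\tau/2\}$ traps dimension $k_i$ for $i\ge2$. Apply part 1 to $S_1,S_2',\dots,S_N'$ with $\epsilon=\tau/4$. We obtain a point of $U_1S_1$ within $\tau/2$ of every $U_iS_i'$, and such a point lies in every $U_iS_i$.
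\end{proof}

\subsection{Comments}

\begin{enumerate}
\item Let $1\le k\le n-1$. The unit sphere of a $k$-dimensional subspace traps dimension $n-k$: it meets $E_{n-k+1}$, and (\ref{eq:shrink}) applies if $n-k\to\infty$; if $n-k$ is bounded, apply (\ref{eq:shrink}) with $d=n$ and $d'=k$. Theorem \ref{thm:main} therefore gives an equivalence. \emph{A mesh $S$ traps dimension $k$ if and only if $\dist(S,UT)\to0$ in probability for every mesh $T$ that traps dimension $n-k$.} Among all such $T$, a great subsphere is the hardest to trap.

\item For a particular pair of non-convex meshes the condition need not be necessary. By a union bound, $S=\{\pm1/\sqrt n\}^n$ traps only dimensions $n-o(n)$. The cap $T=\{x\in\Sp:x_1\ge1/2\}$ traps only dimensions at least $n/4-o(n)$. Yet $S$ meets $UT$ with high probability, because $\|Ue_1\|_1/\sqrt n\to\sqrt{2/\pi}>1/2$.

\item Without the logarithms, the two integrals in (\ref{eq:free}) have the same expectation, namely $\iint e^{nF}d\sigma\,d\sigma$. That identity is classical integral geometry. Inequality (\ref{eq:free}) compares their typical values, which may be exponentially smaller.

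\item All the results hold for Haar measure on $O(n)$ as well. Condition on the determinants and absorb a fixed reflection into the functions or meshes.
\end{enumerate}

\section{Discussion -- four uses of the comparison}\label{sec:disc}

\subsection{$\ell_1$-optimization with two orthonormal bases}

Say that a matrix \emph{fails at sparsity $s$} if some vector with at most $s$ nonzero entries is not the unique solution of the corresponding program (\ref{eq:l1}). The following statement says that, for uniform recovery, a random pair of orthonormal bases never has a better threshold than a Gaussian matrix with the same aspect ratio. We do not need to know either threshold.

\begin{corollary}
Let $n$ be even, fix $0<\epsilon<1$, and let $s'=s+\lceil\epsilon n\rceil\le n$. If an $\frac n2\times n$ standard Gaussian matrix fails at sparsity $s$ with probability bounded away from zero, then the $n\times2n$ matrix $[\,I\ \ U\,]$ fails at sparsity $2s'$ with high probability.
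\end{corollary}

\begin{proof}
The function $f_s(x)=n^{-1/2}\max_{|T|=s}(\|x_T\|_1-\|x_{T^c}\|_1)$ is $1$-Lipschitz. By the null space property \cite[Chapter 4]{FR}, failure at sparsity $s$ means that the kernel contains a unit vector with $f_s(x)\ge0$. Adding the next $\lceil\epsilon n\rceil$ largest coordinates to the optimal $T$ moves at least a fraction $\epsilon$ of $\|x_{T^c}\|_1$. Hence $f_{s'}(x)\ge\epsilon\|x\|_1/\sqrt n$.

By Kashin's theorem \cite{Kashin}, with high probability $\|x\|_1\ge c\sqrt n$ on the unit sphere of $E_{n/2}$, for an absolute $c>0$. Concentration now gives $M_{n/2}(f_{s'})\ge c\epsilon-o(1)$. By Lemma \ref{lem:many} and concentration, with high probability some $x$ has $f_{s'}(x)>0$ and $f_{s'}(Ux)>0$. The kernel vector $(-Ux,x)$ violates the null space property of order $2s'$.
\end{proof}

\subsection{Sections and intersections of convex bodies}

Random sections of a convex body and combinations of its random rotations are known to be related up to constant factors \cite{MS,Vershynin}. One direction of this local--global principle holds with constant one, up to an additive error. Let $R(K)$ denote the largest Euclidean norm of a point of $K$.

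\begin{corollary}
Fix $N$ and put $k=\lfloor n/N\rfloor$. Let $K$ be the unit ball of a norm with $\|x\|\le|x|$. Then with high probability
\[
\frac1{R(U_1K\cap\dots\cap U_NK)}\le\frac1{R(K\cap E_k)}+o(1).
\]
Moreover, with high probability the range of $\frac1N\sum_i\|U_ix\|$ on $\Sp$ contains, up to $o(1)$, the range of $\|x\|$ on $\Sp_{E_k}$.
\end{corollary}

\begin{proof}
The two reciprocals are $\min_\Sp\max_i\|U_i^{-1}x\|$ and $\min_{\Sp_{E_k}}\|x\|$. Apply the first inequality of Lemma \ref{lem:many} with $f_i=-\|\cdot\|$, and the second with $f_i=\pm\|\cdot\|$. All the extrema concentrate.
\end{proof}

In particular, when the half-dimensional random sections of such a body have bounded radius, $R(K\cap UK)\ge(1-o(1))R(K\cap E_{\lfloor n/2\rfloor})$ with high probability.

\subsection{Rotation-invariant Hamiltonians}

The next result is a Guerra--Toninelli inequality in which nothing needs to be Gaussian. Integrals are with respect to uniform probability measures, and $S^{k-1}$ is again the unit sphere of the first $k$ coordinates.

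\begin{corollary}
Let $H_1,H_2$ be independent integrable random functions on $\Sp$ with rotation-invariant laws and $\sup_n\E\Lip(H_i)^2<\infty$. Then, uniformly in $1\le k\le n-1$,
\[
\E\log\int_{S^{n-1}}e^{n(H_1+H_2)}\ge\E\log\int_{S^{k-1}}e^{nH_1}+\E\log\int_{S^{n-k-1}}e^{nH_2}-o(n).
\]
\end{corollary}

\begin{proof}
Replace $H_2$ by $H_2\circ U$, condition on $H_1,H_2$, and take $F(x,y)=H_1(x)+H_2(y)$. Let $\Lambda_*=\Lip(H_1)+\Lip(H_2)$. If $\Lambda_*\le\Lambda$, use (\ref{eq:free}). Otherwise the two expectations in (\ref{eq:free}) differ by at most $2\Lambda_*$, which contributes $O(1/\Lambda)$ on average. Let $\Lambda\to\infty$ after $n\to\infty$.
\end{proof}

An example is the spherical perceptron $nH(x)=\sum_{a\le M}u(\langle g_a,x\rangle)$, with $M=O(n)$ standard Gaussian vectors $g_a$ and any fixed Lipschitz $u$. Its restriction to $S^{k-1}$ is the same model in dimension $k$.

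\subsection{Fixed points without continuity}

Even the extreme case $k=1$ of Theorem \ref{thm:comp} has content.

\begin{corollary}
Uniformly over all maps $\phi:\Sp\to\Sp$, we have $\E\inf_{x\in\Sp}|U^{-1}\phi(x)-x|\to0$.
\end{corollary}

\begin{proof}
Let $F$ be minus the distance to the graph of $\phi$, and take $k=1$. Given the line $E$, pick a unit vector $x\in E$. By (\ref{eq:shrink}), the mean distance from $\phi(x)$ to $\Sp_{E'}$ is at most $\sqrt{2/n}$. By (\ref{eq:max}), the mean distance between the graphs of $\phi$ and $U$ tends to zero. Finally, $\inf_x|\phi(x)-Ux|$ is at most $\sqrt2$ times this distance.
\end{proof}

\section{Conclusion}\label{sec:conc}

The work \cite{Stojnic} identified a class of meshes that trap random subspaces. We have shown that this property, however it arises, is enough to trap randomly rotated meshes of every shape, with the dimension count of linear algebra. The conclusion holds up to distance $o(1)$ in general, and exactly in the presence of a margin.

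Two questions remain open here. The first is to find a rate in Theorem \ref{thm:comp}; the compactness argument in Lemma \ref{lem:mix} provides none. The second is whether the margin in Theorem \ref{thm:main} can be dropped when each mesh meets its random subspace exactly and $k_1+\dots+k_N\le(1-\epsilon)n$.

\end{document}
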